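# How much error does a student inherit? A minimax perspective on distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distilled student learns from a teacher's class-probabilities, which are never exactly right. How much of the teacher's error must be passed on? Existing guarantees either pay the square root of this error, or rely on convexity or boundedness assumptions. We give a sharp answer. Suppose the teacher is within KL divergence $\varepsilon$ of the Bayes class-probabilities and labels $N$ instances. Under the softmax cross-entropy, we show that a student built on *Jeffrey's rule* has expected excess risk at most $(N\varepsilon+\log M)/(N+1)$ over any $M$ predictors. We extend the bound to every loss, and prove that for the cross-entropy and all bounded losses it is optimal, including its leading constant. Finally, we determine the optimal *bias-variance* tradeoff for teachers with noisy outputs. Their variance has no additive cost, but can multiply the cost of their bias by a logarithmic factor.

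## 1 Introduction

In distillation, a student is trained on label distributions supplied by a teacher (Hinton et al., 2015). Menon et al. (2020) proposed viewing these distributions $p^{\mathrm t}(x)$ as estimates of the Bayes class-probabilities $p^*(x)$. Their main result bounds the error of the student's objective by a sampling term plus the distance $\mathbb E\|p^{\mathrm t}(x)-p^*(x)\|_2$, and controls this distance through the teacher's bias and variance.

Is this the right price for an imperfect teacher? If the teacher's excess log-loss is $\varepsilon$, the distance above is typically of order $\sqrt\varepsilon$. The bound thus lets a student lose far more than its teacher did. It also requires a bounded loss, and it charges for variance even when the noise is fresh on every example.

We show that all three restrictions can be removed by changing how the student uses a soft label. Standard distillation averages *losses* over the teacher's distribution. Our student averages *posteriors*. Our contributions are:

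(i) For the softmax cross-entropy, we prove the excess risk bound $(N\varepsilon+\log M)/(N+1)$. It needs no boundedness, convexity or realisability, involves no tuning, and is free of the number of labels (§3.1).

(ii) For the cross-entropy and every bounded loss, we show that the minimax excess risk is $(1+o(1))\cdot\Omega(\varepsilon+\frac{\log M}{N})$ as $M\to\infty$, uniformly in $N$ and $\varepsilon$. Here $\Omega$ is the value-of-information function of the loss (§3.2, §3.3).

(iii) For a noisy teacher with bias $\varepsilon\le1$ and relative variance $\sigma^2$, we show that when $M\ge N$, the minimax excess cross-entropy is of order (§4)
$$\frac{\log M}{N}+\varepsilon+\frac{\varepsilon\log M}{\log(e+N\varepsilon/\sigma^2)}.$$

Contributions (i) and (ii) identify the price of teacher error. Contribution (iii) also gives a role to "dark knowledge": full probability vectors protect the student against that error in a way that sampled labels cannot. Appendix A provides high-probability and covering-number versions.

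## 2 Background and notation

We fix the learning problem, and then review what is known about it.

### 2.1 Multiclass classification

Let $\mathbb P$ be a distribution over instances $x\in\mathcal X$ and labels $y\in[L]$, with $p^*(x)=[\mathbb P(y\mid x)]_{y\in[L]}$. For a loss $\ell\colon[L]\times\mathbb R^L\to\mathbb R_+$, write $\ell(a)=[\ell(y,a)]_{y\in[L]}$. A predictor $f$ has risk $R(f)=\mathbb E[p^*(x)^{\mathrm T}\ell(f(x))]$. Our main example is the cross-entropy $\ell(y,a)=-\log\mathrm{softmax}_y(a)$. Predictions may be randomised, in which case $\ell(a)$ denotes the expected loss vector.

Given a class $\mathcal F=\{f_1,\dots,f_M\}$ with $M\ge2$ and $\min_jR(f_j)<\infty$, the *excess risk* of a predictor $\hat f$ is
$$\mathcal E(\hat f)=R(\hat f)-\min_{j}R(f_j).$$

Scalar functions act on vectors coordinate-wise. Let $h(s)=s\log s-s+1$, so that $\mathrm{KL}(p\|q)=q^{\mathrm T}h(p/q)$. For $T>1$,
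$$(s-1)^2\le\frac{2T}{\log T}\cdot h(s)\qquad\text{for all }s\in[0,T].\tag{1}$$
Indeed, $h(s)/(s-1)^2=\int_0^1\frac{1-u}{1+u(s-1)}\,du$ decreases in $s$, and $h(T)=\int_1^T\log s\,ds\ge\frac12(T-1)\log T$.

### 2.2 Knowledge distillation

A teacher is a map $p^{\mathrm t}$ from instances to distributions over labels. The student knows $\mathcal F$ and observes $S=\{(x_n,p^{\mathrm t}(x_n))\}_{n=1}^N$, where the $x_n$ are i.i.d. and independent of the teacher. It need not output a member of $\mathcal F$. We say the teacher has *error at most $\varepsilon$* if
$$\mathbb E_x\,\mathrm{KL}(p^*(x)\,\|\,p^{\mathrm t}(x))\le\varepsilon.$$
The left side is the teacher's log-loss minus the Bayes log-loss. Standard distillation minimises $\tilde R(f;S)=\frac1N\sum_np^{\mathrm t}(x_n)^{\mathrm T}\ell(f(x_n))$ over $\mathcal F$.

### 2.3 Existing guarantees for distillation

For bounded losses, Menon et al. (2020, Proposition 3) showed that
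$$\mathbb E\big(\tilde R(f;S)-R(f)\big)^2\le\tfrac1N\,\mathbb V\big[p^{\mathrm t}(x)^{\mathrm T}\ell(f(x))\big]+C\big(\mathbb E\|p^{\mathrm t}(x)-p^*(x)\|_2\big)^2.$$
The uniform version of this argument (their Proposition 5) gives standard distillation an excess risk of order
$$\sqrt{\frac{V\log M}{N}}+\frac{\log M}{N}+\mathbb E\|p^{\mathrm t}(x)-p^*(x)\|_2.\tag{2}$$
Here $V$ bounds the variance above, and the constants depend on $L$ and the range of the loss. This is the guarantee we improve. The bound of Cotter et al. (2021) is also first-order in $p^{\mathrm t}-p^*$.

The closest subsequent work is by Dao et al. (2021). They bound the squared distance to the best student by a squared critical radius plus a weighted squared teacher error, for a convex class and a bounded, strongly convex loss. In causal inference, Lan and Syrgkanis (2024) obtain higher-order nuisance terms for finite classes via Q-aggregation, again using boundedness and strong convexity. Yamamoto and Wainwright (2026) reduce teacher bias by refitting the teacher to labelled residuals, which our student cannot do. Zhao and Zhu (2024) give minimax rates for a perfect teacher on a finite domain. Morad et al. (2026) and Xie et al. (2026) study the effect of soft labels on SGD.

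An older precursor is due to Barron and Cover (1988). They showed that a log-optimal portfolio computed under the wrong distribution loses at most a KL divergence. This is the infinite-sample analogue of our Proposition 2.

We build on two classical tools. With true labels, the progressive mixture rule has expected excess log-loss at most $\log M/(N+1)$ (Barron, 1987; Catoni, 2004); see Vovk (1998) and Audibert (2009) for other losses. Jeffrey's rule (Jeffrey, 1965) updates a belief on uncertain evidence. It is known to reduce the divergence to that evidence (Jacobs, 2021; Pinzón and Palamidessi, 2025), and has been used to train Bayesian networks on soft labels (Yu, 2020). We are not aware of earlier excess risk bounds for it.

## 3 Distillation as belief revision

Our analysis rests on two facts:

(i) an average of Bayes posteriors is again a probability distribution, so the usual telescoping argument applies to it;

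(ii) the quantity that telescopes is the convex conjugate of the KL divergence to the teacher.

Together, these convert a guarantee under the teacher's labels into one under the true labels, with no loss in constants.

### 3.1 Averaging posteriors: distilling with Jeffrey's rule

Fix $\eta>0$. For a positive probability vector $w\in\mathbb R^M$, define
$$m_y(w,x)=-\frac1\eta\log\sum_jw_je^{-\eta\ell(y,f_j(x))},\qquad r_{j,y}(w,x)=e^{\eta\,(m_y(w,x)-\ell(y,f_j(x)))}.$$
Then $\sum_jw_jr_{j,y}=1$, and $(w_jr_{j,y})_j$ is the posterior over $\mathcal F$ after observing label $y$. Given a soft label $q_n$, Jeffrey's rule averages these posteriors:
$$w^1_j=\frac1M,\qquad w_j^{n+1}=w_j^n\cdot q_n^{\mathrm T}r_j(w^n,x_n).\tag{3}$$
For one-hot $q_n$, this is exponential weighting. For general $q_n$, it differs from exponential weighting on the distilled loss, which would use a geometric mean of the $r_{j,y}$.

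**Lemma 1.** *Run (3) on any sequence $(x_n,q_n)_{n\le K}$. For any label distributions $p_1,\dots,p_K$ and any $j\in[M]$,*
$$\sum_{n=1}^Kp_n^{\mathrm T}\big(m(w^n,x_n)-\ell(f_j(x_n))\big)\le\frac1\eta\Big(\log M+\sum_{n=1}^K\mathrm{KL}(p_n\|q_n)\Big).$$

*Proof of Lemma 1.* Each $w^n$ is a probability vector, since $\sum_jw_jr_{j,y}=1$ for every $y$. By Jensen's inequality, any positive vector $r$ satisfies
$$p^{\mathrm T}\log r\le\log q^{\mathrm T}r+\mathrm{KL}(p\|q).\tag{4}$$
The $n$th summand equals $\eta^{-1}p_n^{\mathrm T}\log r_j(w^n,x_n)$. It is therefore at most $\eta^{-1}[\log(w^{n+1}_j/w^n_j)+\mathrm{KL}(p_n\|q_n)]$. Sum over $n$ and use $w^{K+1}_j\le1$. ∎

The *Jeffrey student* runs (3) with $\eta=1$ and $q_n=p^{\mathrm t}(x_n)$, and outputs
$$\hat f(x)=\log\sum_j\bar w_j\,\mathrm{softmax}(f_j(x)),\qquad\bar w=\frac1{N+1}\sum_{n=1}^{N+1}w^n.\tag{5}$$

**Proposition 2.** *Let $\ell$ be the softmax cross-entropy. For any $\mathbb P$, any $\mathcal F$, and any teacher with error at most $\varepsilon$, the Jeffrey student satisfies*
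$$\mathbb E\,\mathcal E(\hat f)\le\tau,\qquad\text{where }\ \tau=\frac{N\varepsilon+\log M}{N+1}.$$

*Proof of Proposition 2.* Draw a fresh instance $x_{N+1}$. Apply Lemma 1 with $K=N+1$ and $p_n=p^*(x_n)$. The student never uses the last update, so we may set $q_{N+1}=p^*(x_{N+1})$. Since $w^n$ is independent of $x_n$, taking expectations gives
$$\frac1{N+1}\sum_{n=1}^{N+1}\mathbb E\big[p^*(x)^{\mathrm T}m(w^n,x)\big]\le R(f_j)+\frac\tau\eta,\tag{6}$$
where $x$ is a test instance. This holds for any loss and any $\eta$. For the cross-entropy with $\eta=1$, the map $w\mapsto m_y(w,x)$ is convex, and $\ell(\hat f(x))=m(\bar w,x)$. The claim follows. ∎

In words, the student's gap to the best predictor in its class is at most the teacher's gap to Bayes, plus the usual cost of learning from true labels.

### 3.2 Distilling with a general loss

For other losses, we must convert information into risk. Let $H(p)=\inf_ap^{\mathrm T}\ell(a)$. An *experiment* is a finitely supported random triple $(U,W,Y)$ with $Y\in[L]$. We think of $U$ as a context and $W$ as a hint about $Y$. The *value* of the experiment is $\mathbb EH(\mathbb P_{Y|U})-\mathbb EH(\mathbb P_{Y|U,W})$. Following Stratonovich (1965), define
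$$\Omega(t)=\sup\{\text{value of }(U,W,Y)\ :\ I(W;Y\mid U)\le t\}.$$
This function is finite and non-decreasing, vanishes at $0$, and is constant for $t\ge\log L$. It is concave, since $U$ can select between two experiments. For the cross-entropy, value equals mutual information, so $\Omega(t)=\min\{t,\log L\}$.

**Proposition 3.** *Pick any loss $\ell$, any $\varepsilon\ge0$ and any $\zeta>0$. There is a student such that, for every $\mathbb P$ and every teacher with error at most $\varepsilon$,*
$$\mathbb E\,\mathcal E(\hat f)\le\Omega(\tau)+\zeta.$$

*Proof of Proposition 3.* Let $s\ge0$ be a supergradient of $\Omega$ at $\tau>0$. Set $1/\eta=s+\zeta/(2\tau)$ and $\phi=\Omega(\tau)-s\tau$. Then $\Omega(I)-I/\eta\le\phi$ for all $I\ge0$.

Fix $w$, $x$ and a label distribution $p$. Let $Y\sim p$ and $\mathbb P(W=j\mid Y=y)=w_jr_{j,y}$, and write $I=I(W;Y)$. Then
$$I\le\mathbb E\log r_{W,Y}=\eta\big(p^{\mathrm T}m-\mathbb E\,\ell(Y,f_W(x))\big)\le\eta\big(p^{\mathrm T}m-H(p)+\Omega(I)\big).$$
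Thus $\inf_ap^{\mathrm T}(\ell(a)-m)\le\phi$ for every $p$. The simplex is compact, and the loss vectors of randomised predictions form a convex set. By the minimax theorem, there is a randomised prediction $a(w,x)$ with
$$\ell(y,a(w,x))<m_y(w,x)+\phi+\zeta/2\qquad\text{for all }y.$$
It can be chosen measurably from a countable dense set of loss vectors.

The student runs (3), draws $n$ uniformly from $[N+1]$, and predicts $a(w^n,x)$. By (6), its expected excess risk is at most $\tau/\eta+\phi+\zeta/2=\Omega(\tau)+\zeta$. ∎

### 3.3 Can any student do better?

Define the minimax excess risk
$$\mathfrak R(N,M,\varepsilon)=\sup_{\mathcal X,\ |\mathcal F|\le M}\ \inf_{\text{students}}\ \sup_{\mathbb P,\,p^{\mathrm t}}\ \mathbb E\,\mathcal E(\hat f),$$
where the teacher ranges over those with error at most $\varepsilon$.

**Proposition 4.** *Fix $L\ge2$, and let $\ell$ be bounded or the softmax cross-entropy. As $M\to\infty$, uniformly over $N\ge1$ and $\varepsilon\ge0$,*
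$$(1-o(1))\cdot\Omega\Big(\varepsilon+\frac{\log M}N\Big)\le\mathfrak R(N,M,\varepsilon)\le\Omega\Big(\varepsilon+\frac{\log M}N\Big).$$

The hard problem has two regions. In one, the teacher withholds a hint. In the other, it is exact, but the sample is too small to identify the best predictor. The proof borrows the Gibbs form of optimal channels from rate-distortion theory (Cover and Thomas, 2006), the strong converse argument of Wolfowitz (1957), and the device of freezing noise into deterministic labels (Ben-David and Urner, 2014).

*Proof of Proposition 4.* The upper bound follows from Proposition 3. For the lower bound, let $t=\min\{\varepsilon+\frac{\log M}N,\log L\}$ and $c=\Omega(\log L)/\log L$. If $c=0$, then $\Omega\equiv0$, and $\mathfrak R\ge0$ because $\mathcal F$ may contain a nearly Bayes-optimal predictor. So assume $c>0$. By concavity, $\Omega(t)\ge ct$. Rescale a bounded loss to lie in $[0,1]$, and fix $\beta\in(0,1/3)$.

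For an experiment, let $\mathbb P_0$ be the law with the same $(U,W)$ and $(U,Y)$ marginals under which $W$ and $Y$ are independent given $U$. Let $\rho(U,W,Y)=\mathbb P(Y\mid U,W)/\mathbb P(Y\mid U)$ be the density of the experiment with respect to $\mathbb P_0$. Write
$$I=I(W;Y\mid U)=\mathbb E_0\,h(\rho),\qquad\chi=\mathbb E_0(\rho-1)^2\ge I.$$

*Step 1: a nearly optimal experiment with small $\chi$.* We claim that there are an experiment, predictions $a(U,W)$, and a constant $K$ depending only on $\ell$, $L$ and $\beta$, such that
$$I\le(1-\beta)t,\qquad\chi\le Kt,\qquad\mathbb EH(\mathbb P_{Y|U})-\mathbb E\,\ell(Y,a(U,W))\ge(1-3\beta)\,\Omega(t).\tag{7}$$

For the cross-entropy, let $Y$ be uniform, and let $U$ be an independent Bernoulli variable with mean $(1-\beta)t/\log L$. Set $W=Y$ if $U=1$, and let $W$ be constant otherwise. Then (7) holds with $K=L/\log L$ and sufficiently large logits.

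For a bounded loss, concavity gives an experiment and predictions with $I\le(1-\beta)t$ for which the difference in (7) is at least $(1-2\beta)\Omega(t)$. Keep these predictions and the law of $(U,Y)$. Replace the channel $\mathbb P_{W|U,Y}$ by a minimiser of $\mathbb E\,\ell(Y,a(U,W))+\beta cI$ subject to $I\le(1-\beta)t$. This raises the expected loss by at most $\beta ct\le\beta\Omega(t)$.

The programme is convex and strictly feasible. Its solution therefore minimises $\mathbb E\ell+\lambda I$ over all channels, for some $\lambda\ge\beta c$. Now $I=\min_\nu\mathbb E\,\mathrm{KL}(\mathbb P_{W|U,Y}\|\nu_U)$, with the minimum attained at $\nu_U=\mathbb P_{W|U}$. Optimising the channel with this $\nu$ held fixed shows that
$$\mathbb P(W\mid U,Y)\propto\mathbb P(W\mid U)\,e^{-\ell(Y,a(U,W))/\lambda}.$$
Hence $\rho\le e^{1/(\beta c)}$, and (1) gives $\chi\le Kt$.

*Step 2: weak experiments have little value.* We claim that for $\kappa\in(0,1]$, every experiment satisfies
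$$\chi\le\kappa^2t\quad\Longrightarrow\quad\text{value}\le\kappa\,(1+4/c)\,\Omega(t).\tag{8}$$
For the cross-entropy, this follows from $I\le\chi$. For a bounded loss, consider the operator
$$\Pi g=g-\mathbb E_0[g\mid U,W]-\mathbb E_0[g\mid U,Y]+\mathbb E_0[g\mid U].$$
It is an orthogonal projection on $L_2(\mathbb P_0)$, and has norm at most $4$ on $L_1$ and $L_\infty$. It fixes $z=\rho-1$.

Let $\tilde z$ be $z$ clipped to $[-\kappa/4,\kappa/4]$, so that $|z-\tilde z|\le z^2/\kappa$. Then $\rho'=1+\Pi\tilde z/\kappa$ is non-negative. It is the density of an experiment with the same $(U,W)$ and $(U,Y)$ marginals, whose information is at most $\chi/\kappa^2\le t$.

For any predictions $a'(U,W)$, let $g=H(\mathbb P_{Y|U})-\ell(Y,a'(U,W))$. Then $|g|\le1$ and $\mathbb E_0g\le0$, so
$$\mathbb E_0[\rho g]=\kappa\,\mathbb E_0[\rho'g]+(1-\kappa)\,\mathbb E_0g+\mathbb E_0[g\,\Pi(z-\tilde z)]\le\kappa\,\Omega(t)+4\chi/\kappa.$$
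Taking the supremum over $a'$ and using $t\le\Omega(t)/c$ proves (8).

*Step 3: the distillation problem.* Take the experiment from (7), and let $\theta=\log M/(N\varepsilon+\log M)$. An instance is $x=(i,\xi,U,W_1,\dots,W_M)$. Given $U$, the $W_j$ are i.i.d. from $\mathbb P_{W|U}$. Independently, $\xi$ is Bernoulli with mean $\theta$, and the tag $i$ is uniform on $[G]$. Let $f_j(x)=a(U,W_j)$.

Draw $J$ uniformly from $[M]$. Given $J$, draw a label $Y(x)\sim\mathbb P(\cdot\mid U,W_J)$ independently for each $x$ in this finite domain. Set
$$\big(p^*(x),\,p^{\mathrm t}(x)\big)=\begin{cases}\big(e_{Y(x)},\ e_{Y(x)}\big)&\text{if }\xi=1,\\ \big(\mathbb P(\cdot\mid U,W_J),\ \mathbb P(\cdot\mid U)\big)&\text{if }\xi=0,\end{cases}$$
where $e_y$ is a one-hot vector. For every draw, the teacher's error is $(1-\theta)I\le\varepsilon$. On average over the draws, $R(f_J)$ equals $\mathbb E\,\ell(Y,a(U,W))$.

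With probability at least $1-(N+1)^2/G$, the training and test tags are all distinct. On this event, the tags are uninformative, and the labels are independent given $J$ and the instances. Since $\ell\ge0$ and we may let $G\to\infty$, it suffices to lower bound the student's average risk conditionally on this event, with the tags discarded.

*Step 4: the sample does not identify $J$.* Let $Z_j=\prod_{n:\xi_n=1}\rho(U_n,W_{n,j},Y(x_n))$ and $\bar Z=\frac1M\sum_jZ_j$. The posterior of $J$ is $\omega_j=Z_j/(M\bar Z)$. Moreover, $\bar Z$ is the density of $S$ with respect to the law that draws labels from $\mathbb P_{Y|U}$. Hence $\mathbb E[1/\bar Z]\le1$.

The variable $\log Z_J$ is a sum of $N$ i.i.d. terms. Since $N\theta t\le\log M$, its mean is $N\theta I\le(1-\beta)\log M$. Since $\rho\log^2\rho\le(\rho-1)^2$, its variance is at most $N\theta\chi\le K\log M$. Splitting on the event $Z_J>M^{1-\beta/2}$ and applying Chebyshev's inequality,
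$$\mathbb E\|\omega\|_2^2=\mathbb E\,\omega_J\le\frac{4K}{\beta^2\log M}+M^{-\beta/2}=:\delta_M.$$

*Step 5: conclusion.* Given $S$ and a test instance $x$, the test label $y$ has law $\sum_j\omega_j\mathbb P(\cdot\mid U,W_j)$. So $(U,(S,x),y)$ is an experiment with density $\sum_j\omega_j\rho(U,W_j,y)$. Under its law $\mathbb P_0$, the variables $\rho(U,W_j,y)-1$ are independent and centred given $(U,y,S)$. Its $\chi$ therefore equals $\chi\cdot\mathbb E\|\omega\|_2^2\le K\delta_Mt$.

For large $M$, apply (8) with $\kappa=\sqrt{K\delta_M}$. Every student has average risk at least $\mathbb EH(\mathbb P_{Y|U})-\kappa(1+4/c)\Omega(t)$. Comparing with $f_J$ through (7),
$$\mathfrak R(N,M,\varepsilon)\ge\Big(1-3\beta-(1+4/c)\sqrt{K\delta_M}\Big)\,\Omega(t).$$
The prefactor does not depend on $N$ or $\varepsilon$. Let $M\to\infty$, and then $\beta\to0$. ∎

### 3.4 Discussion and implications

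▷ *Comparison with the earlier bound.* For the cross-entropy, Proposition 2 removes the square-root sampling term in (2), and replaces a distance by a divergence. The Jeffrey student also retains the earlier guarantee when the KL divergence is large. Suppose $\ell(y,f_j(x))\le B$ throughout, as (2) requires. Then $|\log r_{j,y}|\le B$, and Jensen's inequality gives
$$p^{\mathrm T}\log r_j-\log q^{\mathrm T}r_j\le(p-q)^{\mathrm T}\log r_j\le B\|p-q\|_1.$$
Using this alongside (4), Proposition 2 holds with $\varepsilon$ replaced by $\mathbb E\min\{\mathrm{KL}(p^*\|p^{\mathrm t}),\,B\|p^*-p^{\mathrm t}\|_1\}$. The resulting bound is never of larger order than (2).

▷ *Why the student must change.* No analysis of standard distillation could give Proposition 2. Take one instance, two labels, and two predictors with probabilities $(\frac34,\frac14)$ and $(\frac14,\frac34)$. Let $p^{\mathrm t}=(\frac12,\frac12)$ and $p^*=(\frac12\pm a,\frac12\mp a)$, so that the teacher's error is at most $\varepsilon=4a^2$. For one of the two signs, any rule returning a member of $\mathcal F$ has expected excess risk at least $a\log3=\frac{\log3}{2}\sqrt\varepsilon$, whatever $N$ is.

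▷ *Which losses avoid the square root?* Call a loss $\eta$-mixable if there is always a prediction with $\ell(a)\le m(w,x)$ (Vovk, 1998). For such a loss, (6) gives excess risk $\tau/\eta$ without knowledge of $\varepsilon$.

By contrast, consider the top-$k$ loss with $L\ge2k$. Pinsker's inequality gives $\Omega(t)\le\sqrt{t/2}$. For the converse, let $Y$ be uniform on $2k$ labels, and let $W$ name the half containing $Y$ correctly with probability $\frac12+v$. This experiment has value $v$ and information $2v^2+O(v^4)$. Thus $\Omega(t)\sim\sqrt{t/2}$ as $t\to0$, and the square root is unavoidable for retrieval.

▷ *Randomly trained teachers.* The bound of Proposition 2 is linear in $\varepsilon$, so we may average it over an independently trained teacher with positive probabilities. With $\mathring p\propto\exp\mathbb E\log p^{\mathrm t}$, the decomposition of Heskes (1998) reads
$$\mathbb E\,\mathrm{KL}(p^*\|p^{\mathrm t})=\mathrm{KL}(p^*\|\mathring p)+\mathbb E\,\mathrm{KL}(\mathring p\|p^{\mathrm t}).$$
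The student thus pays for bias and variance with constant one. This variance is frozen into the teacher before the student sees any data. We next turn to variance that is fresh on each example.

## 4 Distillation meets teacher noise

Many teachers answer randomly. They may use dropout, or report sampled labels in place of probabilities. One-hot and smoothed training labels can also be viewed in this way. We now determine how such noise interacts with bias under the cross-entropy.

### 4.1 A sharp bias-variance tradeoff

Suppose the student observes i.i.d. pairs $(x_n,q_n)$, where $q_n$ is a random label distribution with conditional mean $\bar p(x_n)$. The teacher has *bias at most $\varepsilon$* and *relative variance at most $\sigma^2$* if
$$\mathbb E_x\mathrm{KL}(p^*(x)\|\bar p(x))\le\varepsilon,\qquad\mathbb V[q^{\mathrm T}g\mid x]\le\sigma^2\cdot\mathbb V_{y\sim\bar p(x)}[g_y]\quad\text{for all }x\text{ and }g\in\mathbb R^L.\tag{9}$$
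By the law of total variance, every teacher satisfies the second condition with $\sigma=1$. The average of $k$ independently sampled labels has $\sigma^2=1/k$. True one-hot labels have $\varepsilon=0$ and $\sigma=1$.

The key step is a noisy counterpart of (4).

**Lemma 5.** *Let $q$ be a random label distribution with mean $\bar p$ and relative variance at most $\sigma^2\in(0,1]$. Let $\gamma\in(0,\frac12]$, $b\ge0$ and $r\in(0,e^b]^L$. For every label distribution $p$,*
$$p^{\mathrm T}\log r\le\frac1\gamma\,\mathbb E\log(1-\gamma+\gamma\,q^{\mathrm T}r)+\Big(1+\frac{2+b}{\log\frac1{\gamma\sigma^2}}\Big)\mathrm{KL}(p\|\bar p).$$

*Proof of Lemma 5.* We may assume the divergence is finite, and discard labels with $\bar p_y=0$. Define
$$T=\frac1{\gamma\sigma^2},\qquad\theta_y=\min\Big\{\frac{p_y}{\bar p_y},T\Big\},\qquad d=1-\bar p^{\mathrm T}\theta,\qquad A=\bar p^{\mathrm T}h(\theta).$$
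Since $h$ is convex with $h'(T)=\log T$,
$$A+d\log T\le\mathrm{KL}(p\|\bar p).\tag{10}$$

Let $z=\log(1-\gamma+\gamma q^{\mathrm T}r)\in[-\log2,b]$ and $D=(q-\bar p)^{\mathrm T}\theta$. Apply the inequality $\theta_y\log s\le h(\theta_y)+s-1$ with $s=r_ye^{-z}$, and average over $y\sim q$. We have
$$q^{\mathrm T}\theta=1-d+D,\qquad e^{-z}q^{\mathrm T}r-1=\frac{1-\gamma}\gamma(1-e^{-z}),$$
and therefore
$$\sum_yq_y\theta_y\log r_y\le q^{\mathrm T}h(\theta)+\frac z\gamma-dz+Dz-\frac{1-\gamma}\gamma\,(e^{-z}-1+z).$$

For $z\le b$, we have $e^{-z}-1+z\ge z^2/(2+b)$. This follows from Taylor's theorem when $z\le0$, and from $e^{-z}\ge\frac{2-z}{2+z}$ when $z\ge0$. Since $1-\gamma\ge\frac12$, the last two terms of the display sum to at most $\gamma(2+b)D^2/2$. Also, $-dz\le d$. By (9) and (1),
$$\mathbb ED^2\le\sigma^2\,\bar p^{\mathrm T}(\theta-1)^2\le\frac{2\sigma^2T}{\log T}A=\frac{2A}{\gamma\log T}.$$
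Taking expectations,
$$\sum_y\bar p_y\theta_y\log r_y\le\frac{\mathbb Ez}\gamma+\Big(1+\frac{2+b}{\log T}\Big)A+d.$$
Finally, the numbers $p_y-\bar p_y\theta_y$ are non-negative and sum to $d$. Hence $p^{\mathrm T}\log r$ exceeds the left side by at most $bd$, and (10) completes the proof. ∎

Lemma 5 suggests taking a partial Jeffrey step, as Soft-Bayes does for hard labels (Orseau et al., 2017). We also keep the weights away from zero by fixed sharing (Herbster and Warmuth, 1998). Starting from uniform weights, with $\eta=1$, let
$$w^{n+1}_j=\frac N{N+1}\,w^n_j\big(1-\gamma+\gamma\,q_n^{\mathrm T}r_j(w^n,x_n)\big)+\frac1{M(N+1)}.\tag{11}$$
The *damped student* outputs the mixture in (5), with $\bar w$ the average of $w^1,\dots,w^N$.

**Proposition 6.** *Under (9), for any $\gamma\in(0,\frac12]$, the damped student satisfies*
$$\mathbb E\,\mathcal E(\hat f)\le\frac{\log(eM)}{\gamma N}+\Big(1+\frac{2+\log(M(N+1))}{\log\frac1{\gamma\sigma^2}}\Big)\,\varepsilon.$$

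*Proof of Proposition 6.* Each $w^n$ is a probability vector, and $r_{j,y}(w^n,x)\le1/w^n_j\le M(N+1)$. Dropping the last term of (11) and telescoping,
$$\sum_{n=1}^N\log\big(1-\gamma+\gamma\,q_n^{\mathrm T}r_j(w^n,x_n)\big)\le\log M+N\log\Big(1+\frac1N\Big)\le\log(eM).\tag{12}$$
Apply Lemma 5 conditionally on $w^n$ and $x_n$, with $p=p^*(x_n)$ and $b=\log(M(N+1))$. Sum over $n$, take expectations, and use (12). Convexity of $m$ in $w$ finishes the proof, as in Proposition 2. ∎

The logarithmic multiplier is unavoidable. Let $\mathfrak R_\sigma(N,M,\varepsilon)$ be the minimax excess cross-entropy over teachers satisfying (9), where the outer supremum also ranges over the number of labels.

**Proposition 7.** *For $M\ge\max\{N,2\}$, $\varepsilon\in[0,1]$ and $\sigma\in(0,1]$, up to universal constant factors,*
$$\mathfrak R_\sigma(N,M,\varepsilon)\asymp\frac{\log M}N+\varepsilon+\frac{\varepsilon\log M}{\Lambda},\qquad\text{where }\ \Lambda=\log\Big(e+\frac{N\varepsilon}{\sigma^2}\Big).$$

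*Proof of Proposition 7.* For the upper bound, we apply Proposition 6, noting that $2+\log(M(N+1))=O(\log M)$.

- If $N\varepsilon\le1/\sigma^2$, take $\gamma=\frac12$. Then $\Lambda\le\log(4/\sigma^4)=2\log\frac1{\gamma\sigma^2}$.
- Otherwise, take $\gamma=1/(2\sqrt{N\varepsilon})$. Then $\Lambda\le\log(4N^2\varepsilon^2)\le4\log\frac1\gamma\le4\sqrt{N\varepsilon}$. Hence $\Lambda\le4\log\frac1{\gamma\sigma^2}$ and $\frac1{\gamma N}\le8\varepsilon/\Lambda$.

For the lower bound, we give one problem for each term. Each has labels $\{0,\dots,M\}$ and a uniformly random hidden index $J$. The class $\mathcal F$ approximates every candidate $p^*$ to arbitrary precision, so we may take the excess risk to be the student's KL divergence from $p^*$. On any event where the sample reveals nothing about $J$, the average excess risk is then at least $I(J;y\mid x)$.

*First term.* Let $J\in[M]$. One instance has mass $1/(2N)$ and label $J$, and another has the remaining mass and label $0$. The teacher is exact. The first instance goes unseen with probability at least $\frac12$, so the excess risk is at least $\log M/(4N)$.

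*Second term.* Let $J\in\{1,2\}$, and give the first instance mass $\varepsilon$ instead. On that instance, the teacher outputs the uniform distribution on $\{1,2\}$. Its bias is $\varepsilon\log2$, and the excess risk is at least $\varepsilon\log2$.

*Third term.* We may assume $N\varepsilon\ge1$, since otherwise the first term dominates. Use a single instance with $p^*=(1-a)e_0+ae_J$, where $J\in[M]$ and $a=\varepsilon/(2\Lambda)$. The teacher outputs $(1-\sigma^2)e_0+\sigma^2e_J$ with probability $1/(2N)$, and $e_0$ otherwise. Its mean puts mass $s=\sigma^2/(2N)$ on $J$. Condition (9) holds, because
$$\mathbb V[q^{\mathrm T}g]=\sigma^2s\big(1-\tfrac1{2N}\big)(g_J-g_0)^2\le\sigma^2s(1-s)(g_J-g_0)^2,$$
$$\mathrm{KL}(p^*\|\bar p)\le a\log\frac as+s\le a\Lambda+\frac1{2N}\le\varepsilon.$$
With probability at least $\frac12$, every output is $e_0$. Since $I(J;y)=a\log M$, the excess risk is at least $\varepsilon\log M/(4\Lambda)$.

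The largest of the three bounds is at least their average, which proves the claim. ∎

### 4.2 Discussion and implications

▷ *Fresh variance acts only through bias.* An additive bias-variance bound stays away from zero for any noisy teacher, however large $N$ is. Proposition 6 with $\gamma=\frac12$ instead gives excess risk at most $2\log(eM)/N$ for every unbiased teacher. Noise hurts when it hides a label that the teacher underestimates, as in the third problem above.

▷ *What dark knowledge is worth.* Take $M\ge N$ and $\varepsilon=\log M/N\le1$. With the teacher's full probability vectors, the excess risk is at most $2\log M/N$. With one label sampled from the teacher per instance, the third problem with $\sigma=1$ forces every student to incur order
$$\frac{\log M}{N}\cdot\frac{\log M}{\log\log M}.$$
A badly underestimated probability still tells the student which predictor to retain, whereas a sampled label almost never reveals it.

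## 5 Conclusion

We determined how much of a teacher's error a student must inherit. Under the cross-entropy, it inherits the teacher's excess log-loss with constant one. Under any bounded loss, teacher error and sampling error add before being converted into risk. Fresh teacher noise matters, up to constants, only by amplifying bias.

These results have limits. Our student is a mixture over $\mathcal F$ and takes $O(NML)$ time to train, so it does not address compression or efficient training of networks. For non-mixable losses, Proposition 3 is tuned using $\varepsilon$. It is also a worst-case statement, and does not replace the distribution-dependent factor $V$ in (2). Removing these restrictions, and allowing the teacher and student to share a sample, are left open.

## A Theory: deviations and infinite classes

Both results below concern a deterministic teacher with error at most $\varepsilon$.

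The first shows that the constant one in front of $\varepsilon$ also holds with high probability. Obtaining deviation bounds by shifting towards the learner's own prediction is an idea of van der Hoeven et al. (2023). See Compton et al. (2026) for the unbounded log-loss with true samples.

**Proposition 8.** *Let $\ell$ be the cross-entropy, with $\ell(y,f_j(x))\le B$ for some $B\in(0,\infty]$. Let $b=\min\{B,\log(M(N+1))\}$ and $\gamma,\delta\in(0,1)$. With probability at least $1-\delta$, the damped student satisfies*
$$\mathcal E(\hat f)\le\varepsilon+\frac{\log(eM)}{\gamma N}+\frac{(1+b)\log(1/\delta)}{(1-\gamma)N}.$$

*Proof of Proposition 8.* Let $\mu=(1-\gamma)/(1+b)$ and $\psi(v)=\gamma^{-1}\log(1-\gamma+\gamma e^v)$. On $(-\infty,b]$, the function $\mu\psi(v)+\log(1-\mu v)$ vanishes at $0$. Its derivative has the sign of $1-e^{-v}-v/(1+b)$, which is non-positive for $v\le0$ and non-negative on $[0,b]$. Hence
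$$e^{-\mu\psi(v)}\le1-\mu v\qquad\text{for all }v\le b.$$

Let $j$ minimise $R(f_j)$. Put $v_n=\log q_n^{\mathrm T}r_j(w^n,x_n)\le b$ and $\bar v_n=\mathbb E[v_n\mid x_1,\dots,x_{n-1}]$. By (4), the mixture with weights $w^n$ has excess risk at most $\varepsilon+\bar v_n$. In particular, $\bar v_n$ is finite.

By the display above, $\exp\big(\mu\sum_{k\le n}(\bar v_k-\psi(v_k))\big)$ is a supermartingale. Markov's inequality and (12) give, with probability at least $1-\delta$,
$$\sum_{n=1}^N\bar v_n\le\frac{\log(eM)}\gamma+\frac{\log(1/\delta)}\mu.$$
Divide by $N$ and use convexity of the risk in the weights. ∎

The second result replaces $M$ by a uniform covering number, using the exchangeable prior device (Catoni, 2007).

**Proposition 9.** *Let $\mathcal F$ be any class. Suppose that for every multiset of $N+1$ instances, one can measurably choose $M$ predictors such that each $f\in\mathcal F$ has a chosen predictor $g$ with $\ell(y,g(x))\le\ell(y,f(x))+\alpha$, for all $y$ and all $x$ in the multiset. Then the bounds of Propositions 2 and 3 are achievable relative to $\inf_{f\in\mathcal F}R(f)$, with an additional term $\alpha$.*

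*Proof of Proposition 9.* Given a test instance $x_{N+1}$, choose the $M$ predictors for the multiset $\{x_1,\dots,x_{N+1}\}$. Run the earlier student on $S$ with this class, and predict at $x_{N+1}$.

Swapping $x_n$ with $x_{N+1}$ preserves the joint law of the instances, the chosen class, and $w^n$. Therefore
$$\mathbb E\big[p^*(x_{N+1})^{\mathrm T}m(w^n,x_{N+1})\big]=\mathbb E\big[p^*(x_n)^{\mathrm T}m(w^n,x_n)\big].$$
Lemma 1 holds for every sequence and every chosen predictor. Applying it to the predictor that covers $f$ gives (6), with $R(f)+\alpha$ in place of $R(f_j)$. The remainder of both proofs is unchanged. ∎
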